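\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\vect}{\operatorname{vec}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\KKK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Local convergence of SCF by linear interpolation]
{A linear interpolation approach to the local convergence of the
self-consistent field iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Upadhyaya, Jarlebring and Rubensson linearized the self-consistent field
(SCF) iteration, for a Hermitian matrix depending affinely on the density
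matrix, at a fixed point with a positive gap. We give a short proof of
their theorem. A step function is interpolated by a straight line at two
eigenvalues, and the perturbed matrix is substituted for the scalar
variable. The slope of the line gives the Jacobian, and the interpolation
error gives an explicit quadratic remainder. The only tools are the
spectral theorem and Weyl's inequality. The Jacobian is the matrix of the
original statement when the density matrices are real, or when only their
diagonal enters the problem. For general complex problems it has to be read
as a real-linear map, as a $2\times2$ example shows. We also derive the
accompanying higher-gap bound, with a root sum of squares in place of a sum.
\end{abstract}

\maketitle

\section{Introduction}

Write $M$ for the real vector space of Hermitian $n\times n$ matrices, fix
$1\le p<n$, and let
\begin{equation}\label{eq:A}
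  A(P)=A_0+\LLL(P),
\end{equation}
where $A_0\in M$ and $\LLL$ is a complex linear operator on
$\CC^{n\times n}$ that maps $M$ into $M$. The nonlinear eigenvalue problem
studied here asks for $X_1\in\CC^{n\times p}$ with
\begin{equation}\label{eq:prob}
  A(X_1X_1^H)X_1=X_1\Lambda_1,\qquad X_1^HX_1=I,
\end{equation}
where the diagonal matrix $\Lambda_1$ holds the $p$ smallest eigenvalues of
$A(X_1X_1^H)$. The discretized Hartree--Fock equations have this form. In
terms of the density matrix $P=X_1X_1^H$, the self-consistent field (SCF)
iteration for \eqref{eq:prob} is
\begin{equation}\label{eq:scf}
  P_{k+1}=\Psi(P_k),
\end{equation}
where $\Psi(P)$ is the orthogonal projector onto the invariant subspace
belonging to the $p$ smallest eigenvalues of $A(P)$. The main theorem of
Upadhyaya, Jarlebring and Rubensson \cite[Theorem~1]{UJR} expands $\Psi$
about a fixed point, with an explicit Jacobian and a quadratic remainder.
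An earlier local criterion is due to Stanton \cite{Stanton}.

Several routes to this expansion are known. The proof in \cite{UJR} obtains
directional derivatives from the Dalecki\u{\i}--Kre\u{\i}n theorem
\cite{DK} and then appeals to Taylor's theorem. The shortest derivation
that we know of is that of Canc\`es, Kemlin and Levitt
\cite[proof of Theorem~3.4]{CKL}. It represents the projector by a contour
integral, expands the resolvent along the contour and evaluates the
resulting integrals by residues. Bai, Li and Lu \cite[Lemma~2]{BLL}, who
allow more general nonlinearities, parametrize the perturbed subspace by
means of invariant subspace perturbation theory and estimate the solution
of a quadratic matrix equation. McWeeny \cite{McWeeny} finds the terms of a
perturbation series from the idempotency and commutation relations, an
approach in which the existence of the expansion must be justified
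separately. Explicit remainder bounds for spectral projectors, including
weighted ones that we do not attempt to match, can be found in
\cite{JW,BP}.

Our proof has a single step. We bound the error of linear interpolation of
a step function and evaluate the interpolation formula at a matrix. No
limit, derivative, integral or series is taken, no matrix equation is
solved, and no preliminary estimate of the perturbed subspace is needed.
The linear term and the remainder appear together in one identity,
equation \eqref{eq:key} below.

We do not claim that identity as new. It is an entrywise form of the Taylor
formula for matrix functions with a second divided difference in the
remainder, which is familiar from the theory of multiple operator integrals
\cite{CLPST,ST}; see also the noncommutative Newton formula in \cite{HL}.
The use of a step function is taken from \cite{UJR}. Our contribution is to
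obtain the identity directly from scalar interpolation, with no
regularity requirement, and to observe that this suffices for the whole
theorem. We have not found this proof in the literature.

We now fix the notation, which mostly follows \cite{UJR}. Let
$P_*=\Psi(P_*)$ be a fixed point and write
\[
  A(P_*)=X\diag(\lambda_1,\dots,\lambda_n)X^H,\qquad
  \lambda_1\le\dots\le\lambda_n,
\]
with $X=[x_1\;\dots\;x_n]$ unitary, so that $P_*=\sum_{i\le p}x_ix_i^H$.
For an operator $\KKK$ on $\CC^{n\times n}$, the norm $\|\KKK\|$ is the one
induced by the Frobenius norm.

\begin{definition}[Gaps]
List the differences $\lambda_j-\lambda_i$, $i\le p<j$, with repetitions,
as $\delta_1\le\dots\le\delta_{p(n-p)}$, and put
$\delta_{p(n-p)+1}=\infty$. The \emph{gap} is
$\delta=\delta_1=\lambda_{p+1}-\lambda_p$.
\end{definition}

As in \cite{UJR}, the condition $\delta>0$ is a standing assumption. Other
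eigenvalues may coincide.

\begin{definition}[Vectorization]
For $W\in\CC^{n\times n}$, the vector $\vect(W)$ stacks the columns of $W$,
and $\vech(W)=T\vect(W)\in\CC^m$, $m=n(n+1)/2$, keeps only the entries on
and below the diagonal. The symmetric matrix having the same such entries
as $W$ is denoted by $S(W)=S(W)^T$.
\end{definition}

Let $\vech^{-1}(e_j)$ be the real symmetric matrix that $\vech$ sends to
the $j$th unit vector, and let $L'\in\CC^{n^2\times m}$ have the columns
$\vect(\LLL(\vech^{-1}(e_j)))$. Since
$S(W)=\sum_j\vech(W)_j\vech^{-1}(e_j)$, we have
\begin{equation}\label{eq:Lprime}
  L'\vech(W)=\vect(\LLL(S(W))).
\end{equation}

\section{Convergence characterization}

\subsection{Main theory}

The reciprocal gaps are collected in the matrix $R$ with entries
\[
  R_{ij}=\begin{cases}
    1/|\lambda_i-\lambda_j| & \text{if exactly one of $i,j$ is at most $p$},\\
    0 & \text{otherwise},
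  \end{cases}
\]
and we put $D=\diag(\vect(R))$. With $\circ$ denoting the entrywise
product, define
\begin{equation}\label{eq:G}
  \GGG(E)=-X\bigl(R\circ(X^HEX)\bigr)X^H,
  \quad\text{that is,}\quad
  x_i^H\GGG(E)x_j=-R_{ij}\,x_i^HEx_j .
\end{equation}

Two standard facts will be used. First, for $B\in M$ and any
$f:\RR\to\RR$, the matrix $f(B)$ is obtained by applying $f$ to the
eigenvalues in a unitary diagonalization of $B$. This respects sums and
products of functions, and $\|f(B)\|_2\le\sup|f|$. Second, adding $E\in M$
to a Hermitian matrix moves each of its ordered eigenvalues by at most
$\|E\|_2$ (Weyl's inequality \cite[Corollary~III.2.6]{Bhatia}).

\begin{lemma}[Density matrix expansion]\label{lem:main}
Let $\delta>0$, and let $E\in M$ satisfy $\|E\|_2<\delta/2$. Then the
projector $Q$ belonging to the $p$ smallest eigenvalues of $B=A(P_*)+E$ is
well defined, and
\[
  \|Q-P_*-\GGG(E)\|_F\le\frac{4}{\delta^2}\,\|E\|_F^2 .
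\]
\end{lemma}

\begin{proof}
Let $h(t)=1$ for $t<(\lambda_p+\lambda_{p+1})/2$ and $h(t)=0$ otherwise.
By Weyl's inequality, exactly $p$ eigenvalues of $B$ lie to the left of the
jump, so $Q=h(B)$.

Fix $i$ and $j$. The line $\ell(t)=h(\lambda_j)-R_{ij}(t-\lambda_j)$ agrees
with $h$ at the nodes $\lambda_i$ and $\lambda_j$, and for all real $t$,
\begin{equation}\label{eq:scalar}
  |h(t)-\ell(t)|\le\frac{4}{\delta^2}\,|t-\lambda_i|\,|t-\lambda_j| .
\end{equation}
Indeed, a node on the other side of the jump from $t$ is at distance at
least $\delta/2$ from $t$. If neither node is on the other side, the
left-hand side is $0$, and if both are, it is $1$. If just one is, say
$\lambda_j$, it is
$|\ell(\lambda_i)-\ell(t)|=R_{ij}|t-\lambda_i|\le|t-\lambda_i|/\delta$. In
each case \eqref{eq:scalar} follows.

Thus $h(t)=\ell(t)+(t-\lambda_i)g(t)(t-\lambda_j)$ for a function $g$ with
$|g|\le4/\delta^2$. Substitute $B$ for $t$, and multiply by $x_i^H$ on the
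left and by $x_j$ on the right. Because $(B-\lambda_kI)x_k=Ex_k$ for every
$k$, the result is
\begin{equation}\label{eq:key}
  x_i^HQx_j=h(\lambda_j)\,x_i^Hx_j-R_{ij}\,x_i^HEx_j+(Ex_i)^Hg(B)(Ex_j).
\end{equation}
The first two terms on the right are $x_i^HP_*x_j$ and $x_i^H\GGG(E)x_j$.
Hence
\[
  \bigl|x_i^H\bigl(Q-P_*-\GGG(E)\bigr)x_j\bigr|
  \le\frac{4}{\delta^2}\,\|Ex_i\|_2\,\|Ex_j\|_2 .
\]
Square, sum over $i$ and $j$, and use $\sum_i\|Ex_i\|_2^2=\|E\|_F^2$.
\end{proof}

\begin{theorem}[Density matrix local convergence]\label{thm:main}
Let $A$ have the form \eqref{eq:A}, and let $P_*$ be a fixed point of
$\Psi$ with $\delta>0$. Suppose that $P_k\in M$ and that $W=P_k-P_*$
satisfies $\|\LLL(W)\|_2<\delta/2$. Then $P_{k+1}=\Psi(P_k)$ is well
defined, and
\begin{equation}\label{eq:general}
  \vech(P_{k+1}-P_*)
  =-T(\overline X\otimes X)D(X^T\otimes X^H)\vect(\LLL(W))+r,
\end{equation}
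where $\|r\|_2\le8\delta^{-2}\|\LLL\|^2\,\|\vech(W)\|_2^2$. If
$\LLL(S(W))=\LLL(W)$, in particular if $W$ is real or if $\LLL$ depends
only on the diagonal of its argument, this reads
\begin{equation}\label{eq:matrix}
  \vech(P_{k+1}-P_*)=J_P\vech(P_k-P_*)+O\bigl(\|\vech(P_k-P_*)\|_2^2\bigr)
\end{equation}
with the matrix $J_P=-T(\overline X\otimes X)D(X^T\otimes X^H)L'$.
\end{theorem}

\begin{proof}
Since $A(P_k)=A(P_*)+\LLL(W)$, Lemma~\ref{lem:main} applies with
$E=\LLL(W)$ and $Q=P_{k+1}$. The rest is a change of notation. The rule
$\vect(UYV)=(V^T\otimes U)\vect(Y)$ turns \eqref{eq:G} into
\begin{equation}\label{eq:vecG}
  \vect(\GGG(E))=-(\overline X\otimes X)D(X^T\otimes X^H)\vect(E).
\end{equation}
This gives \eqref{eq:general} with $r=\vech(Q-P_*-\GGG(E))$, and
\[
  \|r\|_2\le4\delta^{-2}\|\LLL\|^2\|W\|_F^2
  \le8\delta^{-2}\|\LLL\|^2\|\vech(W)\|_2^2 .
\]
Equation \eqref{eq:matrix} follows from \eqref{eq:Lprime}.
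\end{proof}

\subsection{Relation to the original statement}

The vector $\vect(\LLL(W))$ in \eqref{eq:general} is a real-linear function
of $\vech(W)$, $W\in M$, whose value at $e_j$ is the $j$th column of $L'$.
If $L'$ is understood as this function, \eqref{eq:general} is
\cite[Theorem~1]{UJR} for all complex Hermitian problems, with an explicit
constant. If $L'$ is understood as a matrix, that theorem is
\eqref{eq:matrix}. It is stated in \cite{UJR} without a condition such as
$\LLL(S(W))=\LLL(W)$, but the proof there is carried out on $\RR^m$, where
the condition is automatic. For complex iterates, \eqref{eq:Lprime} and
\eqref{eq:general} show that \eqref{eq:matrix} holds exactly when
\[
  \vech\bigl(\GGG(\LLL(W-S(W)))\bigr)=O(\|W\|_F^2).
\]
This can fail; see Section~\ref{sec:example}.

The affine form of $A$ is not essential. If
$A(P_*+W)=A(P_*)+\LLL(W)+O(\|W\|_F^2)$, then Lemma~\ref{lem:main} with
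$E=A(P_k)-A(P_*)$ still gives \eqref{eq:general} with $r=O(\|W\|_F^2)$.

\section{Convergence factor bounds and their interpretation}

\subsection{Spectral-norm bounds}

By Lemma~\ref{lem:main}, the Jacobian of $\Psi$ at $P_*$ is the restriction
of $\GGG\LLL$ to $M$. Since $\CC^{n\times n}=M\oplus\mathrm{i}M$, its
spectral radius, the convergence factor, is $\rho(\GGG\LLL)$. The quantity
bounded in \cite{UJR} is $\rho(J_P)$, which is the convergence factor of a
real problem with real iterates, and of any problem with $\LLL S=\LLL$.

The two quantities can be treated together. By \eqref{eq:Lprime}, the
operator $\LLL S$ acts on $\vect(W)$ as the matrix $L'T$. As $\|T\|_2=1$,
and as a spectral radius is unchanged by a cyclic permutation of factors,
\eqref{eq:vecG} gives
\begin{equation}\label{eq:LS}
  \|\LLL S\|\le\|L'\|_2,\qquad \rho(J_P)=\rho(\GGG\LLL S).
\end{equation}
It therefore suffices to bound $\rho(\GGG\KKK)$ for an arbitrary complex
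linear $\KKK$. As in \cite{UJR}, we start from
\begin{equation}\label{eq:cyclic}
  \rho(\GGG\KKK)=\rho(\KKK\GGG)\le\|\KKK\GGG\|.
\end{equation}

\subsection{Higher gaps}

Let $\Omega_q$ consist of the $2q$ index pairs $(i,j)$ and $(j,i)$ that
give rise to $\delta_1,\dots,\delta_q$, ties being broken arbitrarily. We
use the same splitting along $\Omega_q$ as \cite{UJR}, and add an
application of the Cauchy--Schwarz inequality.

\begin{theorem}[Higher gaps]\label{thm:gaps}
Let $\delta>0$ and $0\le q\le p(n-p)$. Every complex linear operator $\KKK$
on $\CC^{n\times n}$ satisfies
\begin{equation}\label{eq:gaps}
  \rho(\GGG\KKK)\le\Biggl(\frac{\|\KKK\|^2}{\delta_{q+1}^2}
  +\sum_{(i,j)\in\Omega_q}
  \frac{\|\KKK(x_ix_j^H)\|_F^2}{(\lambda_i-\lambda_j)^2}\Biggr)^{1/2}.
\end{equation}
In particular, we recover \cite[Theorem~3.1]{UJR}:
\begin{equation}\label{eq:gapsJ}
  \rho(J_P)\le\frac{\|L'\|_2}{\delta_{q+1}}
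  +\sum_{(i,j)\in\Omega_q}
  \frac{\|\LLL(S(x_ix_j^H))\|_F}{|\lambda_i-\lambda_j|}.
\end{equation}
\end{theorem}

\begin{proof}
The matrices $x_ix_j^H$ form an orthonormal basis of $\CC^{n\times n}$, and
$\GGG(x_ix_j^H)=-R_{ij}x_ix_j^H$. Write a matrix of unit Frobenius norm as
$E=E_0+\sum_{(i,j)\in\Omega_q}c_{ij}x_ix_j^H$, with $E_0$ in the span of
the remaining basis elements. Outside $\Omega_q$ we have
$0\le R_{ij}\le1/\delta_{q+1}$, so
\[
  \|\KKK(\GGG(E))\|_F\le\frac{\|\KKK\|}{\delta_{q+1}}\,\|E_0\|_F
  +\sum_{(i,j)\in\Omega_q}R_{ij}\,\|\KKK(x_ix_j^H)\|_F\,|c_{ij}| .
\]
Since $\|E_0\|_F^2+\sum|c_{ij}|^2=1$, the Cauchy--Schwarz inequality and
\eqref{eq:cyclic} give \eqref{eq:gaps}. For \eqref{eq:gapsJ}, take
$\KKK=\LLL S$, use \eqref{eq:LS}, and bound the root sum of squares by the
sum.
\end{proof}

\subsection{Illustrative example}\label{sec:example}

The following problem shows why the complex case needs the real-linear
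reading. Let $n=2$, $p=1$ and
\[
  A_0=\diag(0,1),\qquad \LLL(W)=W^T-W .
\]
Then $P_*=\diag(1,0)$ is a fixed point, with $X=I$ and $\delta=1$. The
operator $\LLL$ vanishes on symmetric matrices, so $L'=0$ and $J_P=0$. Now
take $P_k=vv^H$, where $v=(\sqrt{1-|z|^2},\,z)^T$ and $z\in\CC$ is small.
By \eqref{eq:general},
\begin{align*}
  \vech(P_k-P_*)&=(0,\,z,\,0)^T+O(|z|^2),\\
  \vech(P_{k+1}-P_*)&=(0,\,z-\overline z,\,0)^T+O(|z|^2).
\end{align*}
The map $z\mapsto z-\overline z$ is not complex linear. Hence
\eqref{eq:matrix} is false for this problem, and remains false if $J_P$ is
replaced by any other complex matrix. Imaginary errors are doubled, and
$\rho(\GGG\LLL)=2$. The bound \eqref{eq:gaps} with $\KKK=\LLL$ gives
exactly this value, both for $q=0$ and for $q=1$.

\section{Conclusions and outlook}

At a fixed point with a positive gap, the expansion of the SCF map follows
from the scalar inequality \eqref{eq:scalar} and the relation
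$(B-\lambda_kI)x_k=Ex_k$. The reciprocal gaps in the Jacobian are, up to
sign, the slopes of the interpolating lines. The remainder is quadratic
because the interpolation error has two linear factors, one for each
eigenvector.

The step function enters only through these slopes and the bound on $g$.
For a twice continuously differentiable filter $f$ with bounded second
derivative, such as a Fermi--Dirac function with fixed chemical potential,
one may use the secant line, or the tangent line when
$\lambda_i=\lambda_j$. The classical interpolation error formula then gives
$|g|\le\frac12\sup|f''|$, and the proof of Lemma~\ref{lem:main} yields the
corresponding expansion of $f(A(P_*)+E)$ with no gap condition. We have not
treated the case in which the chemical potential is adjusted at every step.

\end{document}
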